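\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Wh}{\widehat{W}}
\newcommand{\Dh}{\widehat{\mathbb{D}}}
\newcommand{\Dhy}{D_{\mathrm{Hy}}}
\newcommand{\range}{\mathcal{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{An Elementary Proof of the Error Bound for the\\
Randomized Discrete Empirical Interpolation Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized discrete empirical interpolation method (DEIM) computes its basis
from a Gaussian sketch, and its interpolation points by leverage score sampling
followed by a rank-revealing factorization. Saibaba's error bound for this method
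rests on Wedin's theorem, the joint density of Wishart eigenvalues, Gaussian
comparison and concentration, and the matrix Chernoff inequality. We give a short,
self-contained proof that needs none of these. It has three ingredients. First,
one matrix identity accounts for the truncation of the basis. Second, one Gaussian
test vector reduces the analysis of the sketch to three chi variables. Third, a
leave-one-out differential inequality controls the sampling. The resulting bound
has a smaller constant than the original and allows any amount of oversampling.
\end{abstract}

\section{Introduction}
Reduced order models of nonlinear systems are efficient only if the nonlinear term
can be evaluated cheaply. DEIM~\cite{cs} achieves this by reconstructing a vector
$f\in\R^n$ from $r$ of its entries, within the span of the leading $r$ left
singular vectors $W$ of a snapshot matrix. Saibaba~\cite{rdeim} randomized the
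computation of both the basis and the entries. His analysis culminates
in~\cite[Theorem~9]{rdeim}, the theorem of section~5.2 there: with probability at
least $1-2\delta$, the fully randomized approximation $\Dh f$ obeys
\begin{equation}\label{eq:goal}
 \|f-\Dh f\|\le \Dhy\left(\|(I-P_W)f\|
      +\frac{\gamma^{2q+1}}{1-\gamma}\,C_d\,\|P_Wf\|\right).
\end{equation}
The notation is explained in section~\ref{sec:prelim}. Most of the work
behind~\eqref{eq:goal} lies in two estimates that~\cite{rdeim} imports.
\begin{itemize}
\item The accuracy of the basis is taken from~\cite{angles}. That analysis applies
Wedin's theorem~\cite{wedin} and then a tail bound for a quotient of Gaussian
matrices~\cite{gu,hmt}. The tail bound in turn uses Gaussian comparison, Gaussian
concentration, and an estimate derived from the joint density of Wishart
eigenvalues~\cite{cd}.
\item The quality of the sampled rows is taken from~\cite{hi}. It comes from the
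matrix Chernoff inequality, whose standard proofs use Lieb's concavity
theorem~\cite{tropp} or the Golden--Thompson inequality~\cite{aw}.
\end{itemize}

\paragraph{Contributions and Contents}
We prove~\eqref{eq:goal} in full, including both estimates, from basic linear
algebra and the one-variable formulas of section~\ref{ssec:formulas}.
Section~\ref{sec:error} treats the basis. Section~\ref{sec:point} treats the points
and ends with the main result, Theorem~\ref{thm:main}. We keep the division into
basis error and point selection error from~\cite{rdeim}; the simplification is in
the proofs of the pieces, as Table~\ref{tab:compare} shows. Our argument also
avoids an incorrect inequality used in~\cite{rdeim}; see Remark~\ref{rem:ls}.

\begin{table}[ht]\centering\small
\caption{What each step of the proof of~\eqref{eq:goal} depends on.}
\label{tab:compare}\smallskip
\begin{tabular}{p{2.4cm}|p{5.6cm}|p{5.6cm}}
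Step & In~\cite{rdeim} and its references & Here\\ \hline
Truncation & Wedin's theorem, with left and right residual bounds
 & One identity (Lemma~\ref{lem:angle})\\
Sketch & Wishart density, Gaussian comparison, Gaussian concentration
 & One test vector (Lemma~\ref{lem:gauss})\\
Sampling & Matrix Chernoff inequality
 & Leaving out one sample (Lemma~\ref{lem:sample})\\
Subselection & Singular value bounds of~\cite{ge}
 & The stopping test (Theorem~\ref{thm:hybrid})
\end{tabular}
\end{table}

\paragraph{Related work}
We know of no other proof of the complete bound~\eqref{eq:goal}; recent work on
randomized DEIM is surveyed in~\cite{ekn}. Each of our steps has precedents.
Lemma~\ref{lem:deim} is~\cite[Theorem~2]{rdeim}, and its proof is a version of a
classical argument for oblique projectors~\cite{szyld}. Lemma~\ref{lem:angle} is
the case of~\cite[Theorem~4]{angles} that we need. Its proof starts as
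in~\cite{hmt} and continues with the splitting used for Ritz vectors by
Saad~\cite{saad} and Nakatsukasa~\cite{nak}. What makes it short is that the
residual may be assumed small, since otherwise there is nothing to prove.

Testing an inverse on a Gaussian vector is an idea of Sankar, Spielman and
Teng~\cite{sst}, who treated square matrices, and the chi distribution that arises
is the one behind Hotelling's $T^2$ statistic. Lemma~\ref{lem:gauss} applies this
idea to the whole Gaussian quotient and removes the test vector by a Laplace
transform. We have not seen this combination before. Wang and Townsend~\cite{wt}
also treat the quotient as a whole. They use hypergeometric functions of a matrix
argument to find the exact law of the largest angle before truncation.

Lemma~\ref{lem:sample} is known~\cite{hi}. Differential inequalities for the trace
exponential are due to Mackey et al.~\cite{mackey}, and Tropp~\cite{comparison}
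obtained lower tails by combining Stein's method with Stahl's theorem. The rank-one
inequality~\eqref{eq:rankone} that we use can also be deduced from Stahl's theorem.
We claim no priority for it, but prove it directly in a few lines.

\section{Preliminaries}\label{sec:prelim}
Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. For a matrix $V$ with
orthonormal columns, $P_V=VV^\top$ is the orthogonal projector onto its range
$\range(V)$. We first recall the method of~\cite{rdeim}.

\subsection{Randomized DEIM basis}\label{ssec:basis}
Let $A\in\R^{n\times n_s}$, with $n\ge n_s$, have singular values
$\sigma_1\ge\sigma_2\ge\cdots$. Fix $1\le r<\rank A$, put $d=n_s-r$, and split the
thin SVD after $r$ terms:
\[ A=W\Sigma_1Z_1^\top+W_2\Sigma_2Z_2^\top. \]
We assume that $\gamma=\sigma_{r+1}/\sigma_r<1$. Given integers $0\le p\le d$ and
$q\ge0$, the method draws a standard Gaussian $\Omega\in\R^{n_s\times(r+p)}$ and
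computes a thin QR factorization
\[ Y=(AA^\top)^qA\Omega=QR. \]
The basis $\Wh\in\R^{n\times r}$ is $Q$ times the leading $r$ left singular vectors
of $Q^\top A$. The largest canonical angle between $\range(W)$ and $\range(\Wh)$ is
given by $\sin\theta_{\max}=\|(I-P_{\Wh})W\|$.

For $0<\delta<1$, the constant in~\eqref{eq:goal} and the one we shall obtain are
\begin{align*}
 C_d&=\frac{e\sqrt{r+p}}{p+1}\Bigl(\frac2\delta\Bigr)^{1/(p+1)}
       \Bigl(\sqrt d+\sqrt{r+p}+\sqrt{2\log(2/\delta)}\Bigr),\\
 C_*&=K\delta^{-1/(p+1)},\qquad\text{where}\quad
 K=\frac{e\sqrt{(r+p/2)(d+p/2)}}{p+1}.
\end{align*}
Since $\sqrt{d+p/2}\le\sqrt d+\sqrt{r+p}$, we have $C_*<C_d$.

\subsection{Hybrid point selection}\label{ssec:hybrid}
Fix $0<\beta,\epsilon<1$ and $\eta\ge1$, and put
\[ s=\Bigl\lceil\frac{2r}{\beta\epsilon^2}\log\frac r\delta\Bigr\rceil,\qquad
   \pi_j=\frac{\beta\|\Wh^\top e_j\|^2}{r}+\frac{1-\beta}{n},\quad j=1,\dots,n. \]
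The first stage draws $j_1,\dots,j_s$ independently from the distribution $\pi$.
Let $S_1\in\R^{n\times s}$ have columns $e_{j_k}/\sqrt{s\pi_{j_k}}$, and let
$X=\Wh^\top S_1\in\R^{r\times s}$.

The second stage applies the strong rank-revealing QR algorithm~\cite{ge} to $X$.
If $\rank X=r$, this returns a permutation matrix $[\,\Pi_1\ \ \Pi_2\,]$ such that
\begin{equation}\label{eq:stop}
 X\Pi_1\in\R^{r\times r}\text{ is invertible},\qquad
 X\Pi_2=X\Pi_1F\quad\text{with all }|F_{ij}|\le\eta.
\end{equation}
This is just the stopping test of the algorithm. While some $|F_{ij}|>\eta$, it
exchanges the two columns concerned, which by Cramer's rule multiplies
$|\det X\Pi_1|$ by $|F_{ij}|>1$. The selection operator, the DEIM operator and the
remaining constant in~\eqref{eq:goal} are
\[ S=S_1\Pi_1,\qquad \Dh=\Wh(S^\top\Wh)^\dagger S^\top,\qquad
   \Dhy=\sqrt{\frac{n\,\bigl(1+\eta^2r(s-r)\bigr)}{s(1-\beta)(1-\epsilon)}}. \]

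\subsection{Calculus formulas}\label{ssec:formulas}
Let $\chi_k$ denote the length of a standard Gaussian vector in $\R^k$. Recall that
\begin{equation}\label{eq:chi}
 \E\,e^{-u\chi_k^2/2}=(1+u)^{-k/2}\quad(u\ge0),\qquad
 \E\,\chi_k^{2j}=k(k+2)\cdots(k+2j-2).
\end{equation}
For a standard normal variable $\xi$ we have the classical integral
\begin{equation}\label{eq:levy}
 \E\,e^{-c^2/(2\xi^2)}
 =\sqrt{2/\pi}\int_0^\infty e^{-x^2/2-c^2/(2x^2)}\,dx=e^{-c}\qquad(c\ge0).
\end{equation}
Indeed, the middle term equals $1$ at $c=0$, and the substitution $x\mapsto c/x$
shows that it equals minus its own derivative for $c>0$. Lastly, a differentiable
matrix function $B(a)$ satisfies
\begin{equation}\label{eq:duhamel}
 \frac{d}{da}e^{B}=\int_0^1e^{uB}B'e^{(1-u)B}\,du.
\end{equation}
This follows by integrating $\frac{d}{du}\bigl(e^{uB(a+h)}e^{(1-u)B(a)}\bigr)$ over
$[0,1]$, dividing by $h$, and letting $h\to0$.

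\section{Error Analysis}\label{sec:error}
We bound the error in terms of $\|\Dh\|$ and $\sin\theta_{\max}$, and then estimate
the angle.

\subsection{DEIM approximation}
\begin{lemma}\label{lem:deim}
If $\Dh$ is any projector onto $\range(\Wh)$, then for all $f\in\R^n$,
\[ \|f-\Dh f\|\le\|\Dh\|\bigl(\|(I-P_W)f\|+\sin\theta_{\max}\|P_Wf\|\bigr). \]
\end{lemma}
\begin{proof}
Let $h=(I-P_{\Wh})f$ and $w=\Dh h$, so that $h\perp w$ and $f-\Dh f=h-w$. Writing
$f=(I-P_W)f+P_Wf$ shows that $\|h\|$ is at most the sum in parentheses. It remains
to check that $\|h-w\|\le\|\Dh\|\|h\|$. If $w=0$, this holds since $\|\Dh\|\ge1$.
Otherwise it is the inequality $\|\Dh z\|\le\|\Dh\|\|z\|$ for
$z=\|w\|^2h+\|h\|^2w$, because $\Dh z=\|h-w\|^2w$ and $\|z\|=\|h\|\|w\|\|h-w\|$.
\end{proof}

\subsection{Accuracy of the subspaces}
The matrices $\Omega_1=Z_1^\top\Omega\in\R^{r\times(r+p)}$ and
$\Omega_2=Z_2^\top\Omega\in\R^{d\times(r+p)}$ are independent and standard
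Gaussian, and $\rank\Omega_1=r$ almost surely. The sketch enters our bound only
through the quotient
\[ T=\Omega_2\Omega_1^\dagger. \]

\begin{lemma}\label{lem:angle}
If $\rank\Omega_1=r$, then $\sin\theta_{\max}\le\gamma^{2q+1}\|T\|/(1-\gamma)$.
\end{lemma}
\begin{proof}
Scale $A$ so that $\sigma_r=1$; then $\|\Sigma_1^{-1}\|=1$ and
$\|\Sigma_2\|=\gamma$. Put $\tau=\gamma^{2q+1}\|T\|$. We may assume
$\tau+\gamma\le1$, since otherwise the claimed bound exceeds $1$. The projector
$N=I-QQ^\top$ annihilates
\[ Y\Omega_1^\dagger\Sigma_1^{-2q}
   =W\Sigma_1+W_2\Sigma_2^{2q+1}T\Sigma_1^{-2q}. \]
Hence $\|NW\|\le\|NW\Sigma_1\|\le\tau$ and $\|NA\|\le\tau+\gamma\le1$.

Let $U$ be $Q$ times the $p$ discarded left singular vectors of $Q^\top A$ (terms
containing $U$ vanish if $p=0$). The SVD of $Q^\top A$, whose singular values do
not exceed those of $A$, gives
\[ I=P_{\Wh}+UU^\top+N,\qquad U^\top AA^\top\Wh=0,\qquad \|U^\top A\|\le\gamma. \]
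Since $W=AA^\top W\Sigma_1^{-2}$, it follows that
\[ U^\top W=U^\top A\,\bigl[(A^\top U)(U^\top W)+(A^\top N)(NW)\bigr]\,
   \Sigma_1^{-2}. \]
Both $A^\top U$ and $A^\top N$ have norm at most $1$, so $a=\|U^\top W\|$ satisfies
$a\le\gamma(a+\tau)$. Therefore
\[ \sin\theta_{\max}=\|(UU^\top+N)W\|\le a+\tau\le\frac{\tau}{1-\gamma}.\qedhere \]
\end{proof}

To estimate $\|T\|$ we apply $T$ to a single random vector. That vector may be
nearly orthogonal to the top singular vector of $T$, and
formula~\eqref{eq:levy} averages over this possibility exactly.

\begin{lemma}\label{lem:gauss}
For every $t>0$, we have $\Prob\{\|T\|\ge t\}\le(K/t)^{p+1}$.
\end{lemma}
\begin{proof}
Put $m=p+1$, and let $g\in\R^r$ be standard Gaussian and independent of $\Omega$.
We claim that
\begin{equation}\label{eq:law}
 \|Tg\|\ \text{ has the law of }\ \chi_r\chi_d/\chi_m,
 \quad\text{with the three factors independent.}
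\end{equation}
Let $\omega$ be the component of the first row of $\Omega_1$ orthogonal to the
other $r-1$ rows. Given those rows, $\omega$ is standard Gaussian in a space of
dimension $m$. The vector $\omega/\|\omega\|^2$ lies in the row space of $\Omega_1$
and is mapped to $e_1$, so it equals $\Omega_1^\dagger e_1$. Thus
$\|Te_1\|=\|\Omega_2\omega\|/\|\omega\|^2$ has the law of $\chi_d/\chi_m$. By
rotational invariance of $\Omega_1$, the same holds for any unit vector in place of
$e_1$. Conditioning on $g$ proves~\eqref{eq:law}.

Let $v$ be a top right singular vector of $T$. Given $T$, the variable
$\xi=v^\top g$ is standard normal, and $\|Tg\|\ge\|T\||\xi|$. For $a>0$, we use
in turn~\eqref{eq:levy}, this inequality, and~\eqref{eq:law} with~\eqref{eq:chi}:
\begin{align*}
 \E\,e^{-a/\|T\|}
 &=\E\exp\Bigl(-\frac{a^2}{2\|T\|^2\xi^2}\Bigr)
 \le\E\exp\Bigl(-\frac{a^2}{2\|Tg\|^2}\Bigr)\\
 &=\E\Bigl(1+\frac{a^2}{\chi_r^2\chi_d^2}\Bigr)^{-m/2}
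 \le a^{-m}\,\E\chi_r^m\;\E\chi_d^m.
\end{align*}
With $j=\lceil m/2\rceil$, Jensen's inequality and the AM--GM inequality applied
to~\eqref{eq:chi} give
\[ (\E\chi_k^m)^{2/m}\le(\E\chi_k^{2j})^{1/j}\le k+j-1\le k+p/2. \]
Take $a=mt$. Markov's inequality now yields
$\Prob\{\|T\|\ge t\}\le e^m\,\E\,e^{-mt/\|T\|}\le(K/t)^m$.
\end{proof}

\section{Randomized Point Selection}\label{sec:point}
We first bound $\|\Dh\|$ for a fixed basis, and then let the basis be random.

\subsection{Point selection with a fixed basis}
In this subsection $\Wh\in\R^{n\times r}$ is any fixed matrix with orthonormal
columns. All expectations are then finite sums.

\begin{lemma}\label{lem:sample}
With probability at least $1-\delta$, we have
$\lambda_{\min}(XX^\top)>1-\epsilon$.
\end{lemma}
\begin{proof}
We first show that for every symmetric matrix $H$, vector $x$ and $t\ge0$,
\begin{equation}\label{eq:rankone}
 x^\top e^{-t(H+xx^\top)}x\ \ge\ e^{-t\|x\|^2}\,x^\top e^{-tH}x.
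\end{equation}
Let $M=e^{-tH-axx^\top}$ and $\psi(a)=x^\top Mx$. H\"older's inequality in an
eigenbasis of $M$ gives $0\le x^\top M^ux\le\psi^u\|x\|^{2(1-u)}$ for $0<u<1$. So,
by~\eqref{eq:duhamel},
\[ \psi'=-\int_0^1(x^\top M^ux)(x^\top M^{1-u}x)\,du\ \ge\ -\|x\|^2\psi. \]
Thus $e^{a\|x\|^2}\psi(a)$ is nondecreasing, and comparing $a=t$ with $a=0$
gives~\eqref{eq:rankone}.

Now let $x$ be the last column of $X$, and put $G=XX^\top$ and $H=G-xx^\top$. The
columns of $X$ are independent and identically distributed, so $H$ is independent
of $x$. By the definition of $S_1$ and $\pi$,
\[ \E\,xx^\top=I/s,\qquad \|x\|^2\le L,\quad\text{where } L=r/(\beta s). \]
Let $\phi(t)=\E\tr e^{-tG}$. We use in turn the symmetry between the columns,
\eqref{eq:rankone}, independence, and $H\preceq G$:
\[ -\phi'(t)=s\,\E\,x^\top e^{-tG}x\ \ge\ s\,e^{-tL}\,\E\,x^\top e^{-tH}x
   =e^{-tL}\,\E\tr e^{-tH}\ \ge\ e^{-tL}\phi(t). \]
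Since $e^{-tL}\ge1-tL$ and $\phi(0)=r$, integration gives
$\phi(t)\le r\,e^{-t+Lt^2/2}$. By Markov's inequality with $t=\epsilon/L$, and the
choice of $s$,
\[ \Prob\{\lambda_{\min}(G)\le1-\epsilon\}\le e^{t(1-\epsilon)}\phi(t)
   \le r\,e^{-\epsilon^2/(2L)}\le\delta.\qedhere \]
\end{proof}

\begin{theorem}\label{thm:hybrid}
With probability at least $1-\delta$, the matrix $\Dh$ is a projector onto
$\range(\Wh)$ and $\|\Dh\|\le\Dhy$.
\end{theorem}
\begin{proof}
On the event of Lemma~\ref{lem:sample}, $X$ has rank $r$, so $\Wh^\top S=X\Pi_1$ is
invertible by~\eqref{eq:stop}. Hence $\Dh$ is a projector onto $\range(\Wh)$.
Invertibility also forces the columns of $S$ to be multiples of \emph{distinct}
coordinate vectors, so
\[ \|S\|^2\le\max_j\frac1{s\pi_j}\le\frac{n}{s(1-\beta)}. \]
Given $f$, write $\Dh f=\Wh c$. Then $\|c\|=\|\Dh f\|$ and
$(X\Pi_1)^\top c=S^\top f$. The matrix $F$ in~\eqref{eq:stop} has $r(s-r)$ entries,
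each at most $\eta$ in size, so
\[ (1-\epsilon)\|c\|^2\le\|X^\top c\|^2=\|S^\top f\|^2+\|F^\top S^\top f\|^2
   \le\bigl(1+\eta^2r(s-r)\bigr)\|S\|^2\|f\|^2. \]
The two displays give $\|\Dh f\|\le\Dhy\|f\|$.
\end{proof}

\subsection{Point selection with the randomized basis}
We can now state the main result. Since $C_*<C_d$ and $(1-\delta)^2>1-2\delta$, it
contains~\cite[Theorem~9]{rdeim}, which asserts~\eqref{eq:goal} for $p\ge2$ and
$\delta<1/2$.

\begin{theorem}\label{thm:main}
Let $\Wh$ and $\Dh$ be computed as in sections~\ref{ssec:basis}
and~\ref{ssec:hybrid}, with $0\le p\le n_s-r$ and $0<\delta<1$. With probability at
least $(1-\delta)^2$, every $f\in\R^n$ satisfies
\[ \|f-\Dh f\|\le\Dhy\left(\|(I-P_W)f\|
   +\frac{\gamma^{2q+1}}{1-\gamma}\,C_*\,\|P_Wf\|\right). \]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:gauss}, $\|T\|\le C_*$ with probability at least $1-\delta$.
Given $\Omega$, the conclusion of Theorem~\ref{thm:hybrid} holds with probability
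at least $1-\delta$. When both events occur, Lemmas~\ref{lem:deim}
and~\ref{lem:angle} give the bound.
\end{proof}

The following remarks concern other statements in~\cite{rdeim} and are not needed
above.

\begin{remark}\label{rem:ls}
Theorem~\ref{thm:hybrid} is the hybrid half of~\cite[Theorem~8]{rdeim}. The proof
given there uses $\|S_1\|^2\le\max_j1/(s\pi_j)$, which can fail when an index is
drawn more than once. We needed this bound only for $S$, whose indices are
distinct. The other half of that theorem asserts that, with probability at least
$1-\delta$,
\[ \|\Wh(S_1^\top\Wh)^\dagger S_1^\top\|^2\le\frac{n}{s(1-\beta)(1-\epsilon)}. \]
This is false as stated. For $\Wh=(1,1)^\top/\sqrt2$, $\beta=\epsilon=1/2$ and
$\delta=1/4$, we have $s=23$ and the right side is $8/23$. The matrix on the left
is always a nonzero projector, so its norm is at least $1$.
\end{remark}

\begin{remark}
The bound in expectation~\cite[Theorem~5]{rdeim} also follows. Let $2\le p\le d$,
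so that $(r+p/2)(d+p/2)\le(r+p)d+pr/2\le\bigl(\sqrt{(r+p)d}+\sqrt{pr}/4\bigr)^2$.
Integrating the tail in Lemma~\ref{lem:gauss} gives
\[ \E\|T\|\le K+\int_K^\infty(K/t)^{p+1}\,dt=\frac{p+1}{p}K
   \le\frac{e\sqrt{(r+p)d}}{p}+\sqrt{\frac r{p-1}}. \]
The right side is the constant $C$ of that theorem, and Lemma~\ref{lem:angle}
yields $\E\sin\theta_{\max}\le\gamma^{2q+1}C/(1-\gamma)$.
\end{remark}

\section{Conclusions}
The error bound for fully randomized DEIM can be proved without subspace
perturbation theorems, eigenvalue densities or general concentration inequalities.
Each source of randomness is handled through a single vector: a Gaussian test
vector for the sketch, and one left-out sample for the points. The sample size and
the constant $\Dhy$ are unchanged, while the constant for the basis improves.

\end{document}
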